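# When Does Entropic Causal Inference Point the Wrong Way?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two categorical variables linked by $Y=f(X,E)$, where the cause $X$ has $m$ states, the effect $Y$ has $n$ states and the hidden noise $E$ has $\theta$ states. Entropic causal inference orients the pair by choosing the direction in which the joint law can be generated from the least total entropy. How much noise this rule tolerates has been open since its introduction, and published guarantees cover $H(E)=o(\log\log n)$ for alphabets of comparable size. We answer the question up to logarithmic factors, in the random model for which the rule was proposed, with polynomially related sizes and $m\ge n^{1/2+\varepsilon}$. When the noise law is uniform or drawn uniformly from the simplex, the outcome is decided by
$$m^\star=\max\{n^3/\theta^3,\ n^2/\theta,\ \sqrt{n\theta}\}.$$
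With high probability, the rule is right if $m$ is below $m^\star$ and *reverses cause and effect* if $m$ is above it. Low noise entropy turns out to be neither necessary nor sufficient. For $m$ below $n$ the rule is right for every noise law, and for $m$ above $n^3$ one fair bit of noise makes it wrong. The proofs measure how far the conditional laws in each direction are from being permutations of one another.

## 1 Introduction

Any joint law of two discrete variables can be written as $Y=f(X,E)$ with $E$ independent of $X$, and also as $X=g(Y,\tilde E)$ with $\tilde E$ independent of $Y$. Choosing a causal direction therefore requires a further principle. Kocaoglu, Dimakis, Vishwanath and Hassibi [1] proposed to minimize $H(X)+H(E)$ over representations of the first kind, to minimize $H(Y)+H(\tilde E)$ over those of the second kind, and to report the direction with the smaller value. We call this the *entropic rule*. It ignores the labels of the states, so it applies to categorical data.

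The premise of the rule is that the true noise has low entropy. For a random cause and a random mechanism on $n$ states, a conjecture in [1] would make it correct up to $H(E)\le\log n+O(1)$. Compton et al. [2] ask how much noise the framework can handle. In their experiments with unequal alphabets, it performs well up to about $0.8\log\min\{m,n\}$.

We locate the boundary between success and failure as a function of all three alphabet sizes. There is a large region in which the rule returns the anticausal direction with probability tending to one, even though it is given the exact joint law. The outcome is also not monotone in the noise: as $\theta$ grows, the rule can pass from right to wrong and back to right.

**Related work: Identifiability and minimum-entropy coupling.** The closest results are [2] and [3], which study the variant that compares only the two noise entropies. For alphabets of comparable size, they prove that the anticausal noise needs entropy $\Omega(\log\log n)$, assuming $H(E)=O(1)$ and $H(E)=o(\log\log n)$ respectively. We use two of their ideas: viewing a random mechanism as balls thrown into bins, and the inequality $H(\tilde E)\ge\max_yH(X|Y=y)$.

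Evaluating the rule is a minimum-entropy coupling problem [1], which is NP-hard [4]. Couplings within an additive constant of the optimum are given in [5, 6, 7]; see also [8] for lower bounds and [9] for approximation schemes. The two totals that we compare typically differ by a negative power of $n$, so we need estimates at that scale. Figueiredo and Oliveira [10] proposed to call a direction causal when its conditional laws are permutations of one another. Our analysis shows that the entropic rule acts as a quantitative version of their criterion.

**Outline and contribution.** Section 2 rewrites the rule as a comparison of two nonnegative *gaps*, and Section 3 bounds a gap in terms of sorted probability vectors. Section 4 states the results. Theorem 1 treats general noise laws, Theorem 2 gives the threshold $m^\star$, and Theorem 3 gives the order of both gaps. All proofs are in the appendices. We do not decide the outcome within a polylogarithmic factor of the threshold, and this window contains the point $m=n=\theta$.

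## 2 Setup and Notations: Comparing Two Gaps

Logarithms are natural and $[n]=\{1,\dots,n\}$. The cause has law $p$ on $[m]$. The noise is independent of it and has law $e$ on $[\theta]$, with $e_1\ge e_2\ge\cdots$. Following [1], the mechanism $f$ is uniform among all maps $[m]\times[\theta]\to[n]$. Unless stated otherwise, $p$ is drawn uniformly from the simplex, independently of $f$. Entropies are computed for the realized model, and probabilities refer to the draw of the model.

**Definition 1 (Gap).** A distribution $R$ *refines* $P$ if $P$ is the image of $R$ under some map. The *gap* of distributions $P_1,\dots,P_K$, with positive weights $\alpha_k$ summing to one, is
$$G=\inf\{H(R): R\text{ refines every }P_k\}-\sum_k\alpha_kH(P_k).$$

Let $G_\to$ be the gap of the laws $P_{Y|X=x}$ with weights $p_x$. Let $G_\leftarrow$ be the gap of the laws $P_{X|Y=y}$ with weights $P(Y=y)$. States of probability zero are omitted.

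**The rule.** A law can serve as the noise in a given direction exactly when it refines all the conditional laws in that direction [1, Section 3.1]. The two minimal total entropies are therefore $H(X,Y)+G_\to$ and $H(X,Y)+G_\leftarrow$. The rule is *right* if $G_\to<G_\leftarrow$, and *wrong* if $G_\to>G_\leftarrow$.

**Warming-up: one fair bit.** Take $e=(1/2,1/2)$. The law $P_{Y|X=x}$ is uniform on two points unless $f(x,1)=f(x,2)$, which has probability $1/n$. For large $m$, the gap $G_\to$ is thus close to $(\log2)/n$, and adding states to the cause does not reduce it.

In the other direction, each $y$ has about $2m/n$ preimages. The laws $P_{X|Y=y}$ have nearly disjoint supports, but after sorting they should differ only by a sampling error of order $\sqrt{n/m}$. This falls below $1/n$ when $m$ exceeds $n^3$. The rest of the paper makes this comparison rigorous and extends it to other noise laws.

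## 3 Building Couplings from Sorted Distributions

Write $a^\downarrow$ for the decreasing rearrangement of a nonnegative vector $a$. For distributions $P_1,\dots,P_K$ on $d$ points, the mass that cannot be shared after matching entries by rank is
$$\rho=1-\sum_i\min_kP_k^\downarrow(i).$$
It vanishes exactly when the distributions are permutations of one another. The greedy algorithm of [1] builds a common refinement whose excess entropy is controlled by $\rho$.

> **Algorithm 1: Greedy coupling [1].** While mass remains, let $r$ be the minimum over $k$ of the largest remaining entry of $P_k$. Output an atom of mass $r$, and subtract $r$ from the largest remaining entry of each $P_k$.

**Lemma 1.** *The gap satisfies*

- *(a)* $G\ge\max_kH(P_k)-\sum_k\alpha_kH(P_k)$;
- *(b)* $G\ge\frac14\sum_{k,k'}\alpha_k\alpha_{k'}\|P_k^\downarrow-P_{k'}^\downarrow\|_1$;
- *(c)* $G\le\rho\,(1+\log(Kd/\rho))$, *and the refinement output by Algorithm 1 satisfies this bound.*

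Part (a) appears in [1, 2]. Part (b) is akin to the comparison between sorted $\ell_1$ distance and relative earthmover distance in [11, Fact 1].

To apply the lemma we count the entries above each level. With $N_a(u)=\#\{i:a_i>u\}$,
$$\|a^\downarrow-b^\downarrow\|_1=\int_0^\infty|N_a-N_b|\,du,\qquad\sum_i\min_ka_k^\downarrow(i)=\int_0^\infty\min_kN_{a_k}\,du.\tag{1}$$

## 4 The Reach and the Limits of the Entropic Rule

**Assumption 1.** For a fixed $\varepsilon\in(0,1/2)$, we have $n^{1/2+\varepsilon}\le m\le n^{1/\varepsilon}$ and $\theta\le n^{1/\varepsilon}$.

Some lower bound on $m$ is needed. If $m=o(\sqrt n)$ and there is no noise, then $f$ is injective with high probability and both gaps are zero.

Put $L=\log n$. We write $a\lesssim b$ if $a\le L^Cb$ for large $n$, with $C$ depending only on $\varepsilon$. We write $a\approx b$ if $a\lesssim b\lesssim a$. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the admissible parameters.

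The first theorem makes no regularity assumption on the noise.

**Theorem 1 (General noise).** *Under Assumption 1, there is a constant $C$ for which the following hold.*

*(a) The rule is right w.h.p. for every noise law satisfying*
$$\log m+\min\{H(E),\log n\}\le2\log n-C\log\log n.$$
*In particular, if $m\le n/L^C$, it is right w.h.p. whatever the noise law.*

*(b) If $m\ge n^3L^C$, the rule is wrong w.h.p. for every noise law with $\theta\le n$ and $e_1\le1-1/L$.*

Between these ranges the answer depends on the noise. We determine it for the following class.

**Definition 2 (Flat noise).** The noise is *flat* if $\theta\ge2$, $e_1\le L^2/\theta$ and $e_{\lfloor\theta/2\rfloor+1}\ge1/(L\theta)$.

For $\theta\ge2$ the uniform law is flat, and a law drawn uniformly from the simplex is flat w.h.p. (Appendix A).

**Theorem 2 (Threshold).** *Under Assumption 1, let the noise be flat and put*
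$$m^\star=\max\{n^3/\theta^3,\ n^2/\theta,\ \sqrt{n\theta}\}.$$
*There is a constant $C$ such that, w.h.p., the rule is right if $m\le m^\star/L^C$ and wrong if $m\ge m^\star L^C$. It is also wrong w.h.p. for every fixed cause law with $\max_xp_x\le1/(m^\star L^C)$.*

The threshold is the point at which the two gaps cross.

**Theorem 3 (Size of the gaps).** *Under Assumption 1, let the noise be flat and let $m\theta\ge nL^C$, for a large enough constant $C$. Then w.h.p. the gaps have the following orders, in the sense of $\approx$.*

| Noise states | $G_\to$ | $G_\leftarrow$ |
|---|---|---|
| $\theta\le\sqrt n$ | $\theta/n$ | $\sqrt{n/(m\theta)}$ |
| $\sqrt n\le\theta\le n$ | $n^{-1/2}$ | $\sqrt{n/(m\theta)}$ |
| $\theta\ge n$ | $\theta^{-1/2}$ | $\min\{(n/\theta)^{1/4}m^{-1/2},\ (n/\theta)^{1/2}\}$ |

**Remark 1 (Sharpness of Theorem 1).** By Theorem 2, the leading term $2\log n$ in part (a) is optimal for uniform noise with any $\theta\in[\sqrt n,n]$. Taking $\theta=2$ shows that the exponent 3 in part (b) is optimal.

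**Impact of $\theta$.** Consider $m=n^2$ and ignore logarithms. The rule is right for $\theta<n^{1/3}$, wrong for $n^{1/3}<\theta<n^3$, and right again for $\theta>n^3$. As $m$ decreases to $n$, the interval of failure shrinks to the point $\theta=n$. For equal alphabets, the rule is thus right for flat noise both when $\theta\le n/L^C$ and when $\theta\ge nL^C$.

**The greedy implementation.** In practice the minimal couplings are replaced by Algorithm 1. Every statement above that the rule is wrong remains true for this version. When $\theta\ge\sqrt n$, Theorems 2 and 3 hold for it in full (Appendix D).

**Comparing noise entropies only.** The variant in [2, 3] uses the sign of $H(X)-H(Y)+G_\leftarrow-G_\to$. Both gaps tend to zero in the range of Theorem 3. In that range the variant compares the two marginal entropies, up to an $o(1)$ term.

## 5 Conclusion

We have determined, up to logarithmic factors, when the entropic rule recovers the direction of a random mechanism with flat noise. A cause with fewer states than its effect, by a polylogarithmic factor, is identified without any restriction on the noise entropy. A cause with many more states can be mistaken for the effect even when the noise is one bit. It remains open to describe the window around $m^\star$, and to find the threshold for noise laws spread over many scales.

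## References

[1] M. Kocaoglu, A. G. Dimakis, S. Vishwanath, B. Hassibi. Entropic causal inference. *AAAI*, 2017. arXiv:1611.04035.

[2] S. Compton, M. Kocaoglu, K. Greenewald, D. Katz. Entropic causal inference: identifiability and finite sample results. *NeurIPS*, 2020. arXiv:2101.03501.

[3] S. Compton, K. Greenewald, D. Katz, M. Kocaoglu. Entropic causal inference: graph identifiability. *ICML*, 2022. arXiv:2509.16463.

[4] M. Kovačević, I. Stanojević, V. Šenk. On the entropy of couplings. *Information and Computation*, 2015.

[5] F. Cicalese, L. Gargano, U. Vaccaro. Minimum-entropy couplings and their applications. *IEEE Trans. Inf. Theory*, 2019.

[6] C. T. Li. Efficient approximate minimum entropy coupling of multiple probability distributions. *IEEE Trans. Inf. Theory*, 2021.

[7] S. Compton, D. Katz, B. Qi, K. Greenewald, M. Kocaoglu. Minimum-entropy coupling approximation guarantees beyond the majorization barrier. *AISTATS*, 2023.

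[8] Y. Y. Shkel, A. K. Yadav. Information spectrum converse for minimum entropy couplings and functional representations. *ISIT*, 2023.

[9] S. Compton. Efficient $\varepsilon$-approximate minimum-entropy couplings. arXiv:2509.19598, 2025.

[10] M. A. T. Figueiredo, C. A. Oliveira. Distinguishing cause from effect on categorical data: the uniform channel model. *CLeaR*, 2023.

[11] G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016. arXiv:1504.05321.

[12] E. Carlen, E. H. Lieb, M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 2006.

[13] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## A Preliminary Tools

**Proof of Lemma 1.** Part (a) holds because applying a map cannot increase entropy.

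For (b), let $R$ refine $P$. If the largest piece of an atom $a$ of $P$ has mass $r$, the split of that atom has entropy at least $\log(a/r)\ge1-r/a$. Hence $H(R)-H(P)\ge\sum_a(a-r)$. Match each atom with its largest piece, and recall that sorting does not increase $\ell_1$ distance. This gives $\|R^\downarrow-P^\downarrow\|_1\le2(H(R)-H(P))$. The triangle inequality through $R^\downarrow$ yields (b).

For (c), each step of Algorithm 1 empties an entry, so there are at most $Kd$ output atoms $r_i$. Before step $i$, one of the $i$ largest entries of each $P_k$ is untouched. Hence $r_i\ge b_i:=\min_kP_k^\downarrow(i)$, and $\sum_i(r_i-b_i)=\rho$. The function $\eta(z)=-z\log z$ is subadditive, and $\eta'\ge-1$ on $(0,1]$. For every $k$ we obtain
$$\sum_i\eta(r_i)\le\sum_i\eta(b_i)+\sum_i\eta(r_i-b_i)\le H(P_k)+\rho+\rho\log(Kd/\rho).\qquad\square$$

**Balls and bins.** Put $t_j=ne_j$, with $t_j=0$ for $j>\theta$. We view $(x,j)$ as a ball of weight $t_j$ thrown into bin $f(x,j)$. Define
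$$Q_{xy}=\sum_jt_j\mathbf 1\{f(x,j)=y\},\qquad Z_y=\sum_xp_xQ_{xy},\qquad\kappa=\frac1n\sum_jt_j^2,\qquad p_\infty=\max_xp_x.$$
Then $P(y|x)=Q_{xy}/n$, $P(y)=Z_y/n$ and $P(x|y)=p_xQ_{xy}/Z_y$. The rows of $Q$ are i.i.d., and each entry has mean 1 and variance at most $\kappa$. We also have
$$n/\theta\le n\exp(-H(E))\le\kappa\le t_1\le n,\qquad\sum_{j>k}t_j^2\lesssim\max_{j>k}jt_j^2.\tag{2}$$

**Standard estimates.** The letter $c$ denotes positive absolute constants. An event is *overwhelming* if it fails with probability $n^{-\omega(1)}$. Such failures contribute $n^{-\omega(1)}$ to the expectation of a polynomially bounded variable. All our target bounds are at least $n^{-O(1)}$, so we omit these terms.

By Bernstein's inequality, given $p$, the following is overwhelming, simultaneously for all $x,y$:
$$|Q_{xy}-1|\le L^2(\sqrt\kappa+t_1),\qquad Q_{xy}\le2L^2(1+t_1),\qquad|Z_y-1|\le\delta:=L^2(\sqrt{p_\infty\kappa}+p_\infty t_1).\tag{3}$$

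We use three further facts.

- **(F1)** If polynomially many variables $S_i$ satisfy $\mathbb E\exp(\lambda S_i)\le\exp(\lambda^2V)$ for $|\lambda|\le1/B$, then $\mathbb E\max_i|S_i|\lesssim\sqrt V+B$.
- **(F2)** For independent symmetric variables $d_i$, Khintchine's inequality gives $c\,\mathbb E\|d\|_2\le\mathbb E|\sum_id_i|\le\mathbb E\|d\|_2$.
- **(F3)** For a binomial variable $J$ of mean $\mu$, Hölder's inequality gives $\mathbb E\sqrt J\ge\mu^{3/2}/(\mathbb EJ^2)^{1/2}\ge\frac12\min\{\mu,\sqrt\mu\}$.

**Uniform draws from the simplex.** Write $p_x=W_x/S$, where the $W_x$ are independent standard exponentials and $S$ is their sum. W.h.p., $S/m=1+O(m^{-1/3})$ and $p_\infty\le L^2/m$.

Fix an interval $I=[a,a+\gamma]\subset(0,4]$ with $\gamma\ge a/L^{20}$ and $\gamma m\ge L^2$. The exponential density exceeds $1/60$ on $(0,4]$, so Chebyshev's inequality gives, w.h.p.,
$$\#\{x:mp_x\in I\}\ge\gamma m/100.\tag{4}$$

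If $e$ is uniform on the simplex, a given coordinate before sorting exceeds $z$ with probability $(1-z)_+^{\theta-1}$. It thus exceeds $L^2/\theta$ with probability at most $\exp(-L^2/2)$, and falls below $1/(L\theta)$ with probability at most $1/L$. A union bound and Markov's inequality show that $e$ is flat w.h.p.

**Lemma 2 (Weak dependence between bins).** *Throw finitely many balls independently and uniformly into $n$ bins.*

*(a) If $g_y\ge0$ is a function of the set of balls in bin $y$, then $\mathbb E\prod_yg_y\le\prod_y(\mathbb Eg_y^2)^{1/2}$.*

*(b) Let $B_1,\dots,B_r$ be disjoint groups of $s\le n/2$ bins each. If $g_i$ is a function of the set of balls in $B_i$ and of its own independent randomness, then $\mathrm{Var}\sum_ig_i\le3\sum_i\mathrm{Var}\,g_i$.*

**Proof.** (a) The permanent inequality of [12] states that, for a uniform permutation $\sigma$ of $[n]$ and functions $h_y\ge0$,
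$$\mathbb E\prod_yh_y(\sigma(y))\le\prod_y\Big(\frac1n\sum_ih_y(i)^2\Big)^{1/2}.$$
Placing one ball in bin $\sigma^{-1}(1)$ gives the claim for one ball. For several balls, apply this to the last ball conditionally on the others, and use induction.

(b) We use the tensorization of maximal correlation [13]. By the law of total variance, we may average out the extra randomness. Expand $g_i$ in the orthonormal basis of products of the standardized indicators that a ball falls in $B_i$. For two different groups, basis functions indexed by different sets of balls are orthogonal. Those indexed by the same set $T$ have inner product $(-s/(n-s))^{|T|}$. All correlations are therefore at most $s/(n-s)\le2/r$ in absolute value, and Cauchy–Schwarz concludes. $\square$

## B The Causal Gap: Proofs

In this appendix $p$ is any fixed law on $[m]$.

**Proposition 1 (Upper bound).** *For every noise law and every integer $k\ge0$, w.h.p.,*
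$$G_\to\lesssim\frac{k\min\{1,t_1\}}n+\frac1n\min\Big\{\Big(\sum_{j>k}t_j^2\Big)^{1/2},\ \sqrt n+t_{k+1}\Big\}.$$
*In particular, taking $k=\theta$, $k=\lfloor\sqrt n\rfloor$ and $k=0$,*
$$G_\to\lesssim\min\{\theta/n,\ n^{-1/2},\ \sqrt{\kappa/n}\}.\tag{5}$$

**Proof. Step 1: Setting heavy balls aside.** Call the balls with $j\le k$ heavy and the others light. Refine each $P_{Y|X=x}$ by giving every heavy ball its own atom. Let $\tilde Q$ be the light weight of a given row in a given bin. It has mean $\mu\le1$ and variance at most $\tilde\kappa=\frac1n\sum_{j>k}t_j^2$.

In a bin of total weight $Q$, the refinement adds entropy $\frac{t_j}n\log(Q/t_j)$ for each heavy ball $j$ present. It adds $\frac{\tilde Q}n\log(Q/\tilde Q)$ for the light part, which is at most the sum of $\frac{\tilde Q}n\log(1+t_j/\tilde Q)$ over the heavy balls present. By Jensen's inequality, the expected increase for one row is at most
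$$\frac1n\sum_{j\le k}\big[t_j\log(1+1/t_j)+\log(1+t_j)\big]\lesssim\frac{k\min\{1,t_1\}}n.$$
Here we used that the bracket increases with $t_j$, and that $n/\theta\le t_1\le n$.

Let $N_x(u)$ count the bins of row $x$ with light weight above $u$, and put $D(u)=\mathbb E\max_x|N_x(u)-\mathbb EN_x(u)|$. The heavy atoms are the same in all rows. By (1), the refined family therefore satisfies $\mathbb E\rho\le\frac1n\int_0^nD(u)\,du$. By Markov's inequality and Lemma 1(c), whose bound increases with $\rho$, it remains to show that
$$\int_0^nD(u)\,du\lesssim\min\{\sqrt{n\tilde\kappa},\ \sqrt n+t_{k+1}\}.$$
We may assume $\tilde\kappa>0$. By Bernstein's inequality, only levels with $|u-\mu|\le U:=L^2(\sqrt{\tilde\kappa}+t_{k+1})$ contribute.

**Step 2: A first variance bound.** Let $g$ be a function of the balls in a bin, with $|g|\le B$ and $\mathbb P(g\ne0)\le v$. For $|\lambda|\le1/(4B)$, Lemma 2(a) gives
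$$\mathbb E\exp\Big(\lambda\sum_y(g_y-\mathbb Eg)\Big)\le\big(\mathbb E\exp(2\lambda(g-\mathbb Eg))\big)^{n/2}\le\exp(2n\lambda^2B^2v).$$
If $\sum_yg_y$ equals $N_x(u)$ up to a deterministic constant, (F1) yields
$$D(u)\lesssim B(\sqrt{nv}+1).\tag{6}$$
Take $g=\mathbf 1\{\tilde Q>u\}-\mathbf 1\{\mu>u\}$, for which we may use $v=\min\{1,\tilde\kappa/(u-\mu)^2\}$. Since $t_{k+1}\le\sqrt{n\tilde\kappa}$, we have $U\lesssim\sqrt{n\tilde\kappa}$. Integrating (6) gives $\int D\lesssim\sqrt{n\tilde\kappa}$.

**Step 3: Removing the contribution of single balls.** By (6), the levels $u\le1$ contribute $\lesssim\sqrt n$. For $u>1$, let $J_u$ count the light balls of weight above $u$ in the bin, and take $g=\mathbf 1\{\tilde Q>u\}-J_u$. The sum of $J_u$ over all bins is deterministic. Since $\mathbb EJ_u\le1$, truncating $J_u$ at $\lceil L^2\rceil$ changes nothing on an overwhelming event. So (6) applies with $B\lesssim1$ and $v(u)=\mathbb P(g\ne0)$.

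Let $M$ be the largest light weight in the bin, or zero if there is none. If $g\ne0$, then $M\le u<\tilde Q$ or $u<\tilde Q-M$. Hence
$$\int_1^nu\,v(u)\,du\le2\,\mathbb E[\tilde Q(\tilde Q-M)]\le2\sum_{j\ne j'}\frac{t_jt_{j'}}{n^2}\le2.$$
The middle inequality holds because $\tilde QM$ is at least the sum of the squared light weights in the bin. Cauchy–Schwarz gives $\int_1^n\sqrt{v(u)}\,du\le\sqrt{2L}$. Finally $\tilde\kappa\le t_{k+1}$, so $U\lesssim1+t_{k+1}$. Thus $\int D\lesssim\sqrt n+t_{k+1}$. $\square$

For the lower bound we redistribute the balls within pairs of bins.

**Lemma 3.** *Let $s_1\ge s_2\ge\cdots$ be the weights of the balls of one row that fall in two given bins. Suppose that, with probability at least $q$, we have $\sum_{i\ge2}s_i^2\ge b^2$ and $\sum_is_i$ lies in a fixed interval of length $\lesssim b$. If $p_\infty\le\min\{1,nq\}/L^C$ for a large enough $C$, then w.h.p.*
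$$G_\to\gtrsim\frac bn\min\{nq,\sqrt{nq}\}.$$

**Proof. Step 1: One pair.** Condition on a set of balls as in the hypothesis, and put $\sigma^2=\sum_is_i^2$. The two loads $Q_1,Q_2$ satisfy $D:=|Q_1-Q_2|=|\sum_i\epsilon_is_i|$, with independent uniform signs $\epsilon_i$. Let $D'$ come from an independent redistribution of the same balls.

The variable $D^2-D'^2$ is a polynomial of degree two in independent signs. Its second moment is $4(\sigma^4-\sum_is_i^4)\ge4\sigma^2b^2$. By Bonami's lemma [14, Chapter 9], its fourth moment is at most 81 times the square of its second moment. The Paley–Zygmund inequality then gives $|D^2-D'^2|\ge\sigma b$ with probability at least $1/144$. Also $\mathbb P(D+D'>50\sigma)\le1/625$. So $|D-D'|\ge b/50$ with probability at least $1/200$.

By the pigeonhole principle, there is a deterministic $u$ such that this event and $|Q_1+Q_2-2u|\le b/100$ hold together with unconditional probability $\gtrsim q$. Since
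$$|Q_1-u|+|Q_2-u|=\max\{D,\ |Q_1+Q_2-2u|\},$$
the redistribution then changes the left side by at least $b/100$.

**Step 2: One row.** Put $T_x=\sum_y|Q_{xy}-u|$. Form $\lfloor n/2\rfloor$ disjoint pairs of bins and redistribute within each pair. This produces a variable $T_x'$ with the same law as $T_x$.

Let $J$ count the pairs whose contribution changes by at least $b/100$. Its mean is $\mu\gtrsim nq$, and its variance is at most $3\mu$ by Lemma 2(b). By Paley–Zygmund, $J\ge\max\{1,\mu/2\}$ with probability at least $\min\{1,\mu\}/16$.

Given the contents of the pairs and the magnitudes of the changes, their signs are independent and uniform. Paley–Zygmund gives $|T_x-T_x'|\ge b\sqrt J/200$ with conditional probability at least $3/16$. Now compare both $T_x$ and $T_x'$ with an independent row $x'$. The triangle inequality shows that
$$q':=\mathbb P(|T_x-T_{x'}|\ge z)\ge c\min\{1,\mu\},\qquad\text{where } z=cb\sqrt{\max\{1,\mu\}}.$$

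**Step 3: All rows.** The sum $\sum_{x\ne x'}p_xp_{x'}\mathbf 1\{|T_x-T_{x'}|\ge z\}$ has mean at least $(1-p_\infty)q'$. Its variance is at most $4p_\infty q'$, because terms with disjoint indices are independent. As $p_\infty=o(q')$, it exceeds $q'/2$ w.h.p. Moreover,
$$|T_x-T_{x'}|\le n\,\|P_{Y|X=x}^\downarrow-P_{Y|X=x'}^\downarrow\|_1.$$
Lemma 1(b) gives $G_\to\ge zq'/(8n)$, which is the claim. $\square$

**Proposition 2 (Lower bound).** *For a large enough $C$, the following hold w.h.p.*

*(a) If the noise is flat and $p_\infty\le\min\{1,\theta^2/n\}/L^C$, then $G_\to\gtrsim\min\{\theta/n,n^{-1/2},\theta^{-1/2}\}$.*

*(b) If $\theta\le n$, $e_1\le1-1/L$ and $p_\infty\le1/(nL^C)$, then $G_\to\gtrsim1/n$.*

**Proof.** (a) Put $\lambda=\theta/n$ and $t=1/\lambda$. The $\lfloor\theta/2\rfloor+1$ heaviest balls weigh at least $t/L$. The number of them in a given pair of bins is binomial with mean at least $\lambda$. It is at least $\max\{2,\lambda/2\}$ with probability at least $c\min\{1,\lambda^2\}$. To see this, use the probability of exactly two balls when $\lambda\le4$, and Paley–Zygmund otherwise.

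On that event, $\sum_{i\ge2}s_i^2\gtrsim\max\{t^2,t\}$. By (3), the bound $|\sum_is_i-2|\lesssim\max\{t,\sqrt t\}$ is overwhelming. Apply Lemma 3 with $b\approx\max\{t,\sqrt t\}$ and $q\approx\min\{1,\lambda^2\}$.

(b) The states with $t_j\le1/(2L)$ carry mass at most $1/(2L)$. The other states $j\ge2$ thus carry mass at least $1/(2L)$, and their weights fall in $O(L)$ dyadic classes. Some class has $k$ members with weights in $[t,2t]$, where $kt\gtrsim n$ and $t\gtrsim1$.

If $k\ge2$, require exactly two balls of this class in the pair of bins. If $k=1$, require its only ball together with ball 1. In both cases, also require that the remaining balls in the pair weigh at most 4 in total. By Markov's inequality, this last requirement has conditional probability at least $1/2$. Lemma 3 applies with $b=t$ and $q=ck^2/n^2$. It gives $G_\to\gtrsim\min\{k/n,n^{-1/2}\}\ge1/n$. $\square$

## C The Anticausal Gap: Proofs

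**Proposition 3 (Upper bound).** *For every fixed cause law and every noise law, w.h.p.,*
$$G_\leftarrow\lesssim\min\Big\{\sqrt{p_\infty(\kappa+\sqrt\kappa)}+p_\infty(1+t_1),\ \ \sqrt\kappa+t_1\Big\}.$$

**Proof.** By Lemma 1(c), it suffices to bound $\rho$. Let $N_y(u)=\#\{x:p_xQ_{xy}>u\}$, so that $\int\mathbb EN_y\,du=1$. Under (3) we have $P(x|y)\ge p_xQ_{xy}/(1+\delta)$. Hence (1) gives
$$\rho\le\delta+\int_0^\infty\max_y|N_y(u)-\mathbb EN_y(u)|\,du.$$

The count $N_y(u)$ is a sum of independent indicators. Its variance is $V(u)=\sum_x\mathbb P(p_xQ>u\ge p_xQ')$, where $Q,Q'$ are independent copies of an entry. Therefore
$$\int_0^\infty(p_\infty+u)V(u)\,du=\frac{p_\infty}2\mathbb E|Q-Q'|+\frac{\|p\|_2^2}4\mathbb E|Q^2-Q'^2|\le2p_\infty(\kappa+\sqrt\kappa).$$

By (3), only levels $u\le2L^2p_\infty(1+t_1)$ contribute. At each of them, (F1) bounds the expected maximum by $\lesssim\sqrt{V(u)}+1$. Cauchy–Schwarz with weight $p_\infty+u$, followed by Markov's inequality, gives the first bound.

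For the second bound, put $\zeta=L^2(\sqrt\kappa+t_1)$. Under (3), $P(x|y)\ge p_x(1-\zeta)/(1+\zeta)$ for all $x,y$. Thus $\rho\le2\zeta$. $\square$

For the rest of this appendix, $p$ is uniform on the simplex.

**Proposition 4 (Lower bound for general noise).** *For every noise law, the following hold w.h.p.*

*(a) If $t_1\le m/L^{12}$, then*
$$G_\leftarrow\gtrsim\max_k\,t_k\min\Big\{\frac kn,\sqrt{\frac k{mn}}\Big\}\gtrsim\sqrt{\frac\kappa{\max\{m,n\}}}.$$

*(b) If $t_1\le m/L^{12}$ and $m\le n$, then also $G_\leftarrow\gtrsim\min\{1,t_1\}/m$.*

*(c) If $t_1>m/L^{12}$, then $G_\leftarrow\gtrsim\min\{1,m/n\}$.*

**Proof.** Condition on a law $p$ that satisfies $p_\infty\le L^2/m$, and also (4) for the finitely many intervals used below.

**Step 1: Reduction to one column.** For a nonnegative vector $A$ with sum $Z$, let
$$\Phi(A)=Z\log Z-\sum_xA_x\log A_x=Z\,H(A/Z).$$
For the columns $A^y=(p_xQ_{xy})_x$ we have $H(X|Y)=\frac1n\sum_y\Phi(A^y)$. Put $h=\mathbb EH(X|Y)\le\log m$ and $\xi(A)=\Phi(A)-hZ$. From now on, $A$, $Z$, $\xi$ and $Q_x$ refer to one fixed column. Then $\mathbb E\xi=0$. Let $s^2=\mathbb E\xi^2$.

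*Claim.* Let $b>0$ satisfy $b\ge Ls/\sqrt n$. If $\mathbb E|\xi|\ge b$ or $\mathbb P(\xi>bZ)\ge L/n$, then $G_\leftarrow\ge b/4$ w.h.p.

To prove it, note that $H(X|Y)-h=\frac1n\sum_y\xi(A^y)$. By Lemma 2(b) and Chebyshev's inequality, this is w.h.p. at most $b/4$ in absolute value.

In the first case, the same argument gives $\frac1n\sum_y|\xi(A^y)|\ge3b/4$. Hence
$$\sum_yP(y)\,\big|H(X|Y=y)-H(X|Y)\big|\ge b/2.$$
The positive deviations make up half of this sum, so one of them is at least $b/4$.

In the second case, Lemma 2(b) shows that w.h.p. some column has $\xi(A^y)>bZ_y$, that is, $H(X|Y=y)>h+b$. In both cases Lemma 1(a) proves the claim.

**Step 2: Linearization.** Define
$$R=Z\log Z-Z+1,\qquad g_x(q)=q(1-h-\log p_x-\log q).$$
Then
$$\xi=\Lambda+R-\mathbb ER,\qquad\text{where}\quad\Lambda=\sum_xp_x\big(g_x(Q_x)-\mathbb Eg_x(Q_x)\big).$$
For $0\le q\le n$ we have $|q\log q|\le(1+L)|q-1|$. It follows that $p_x|g_x(q)-g_x(1)|\lesssim|q-1|/m$ and $0\le R\lesssim|Z-1|$. Consequently
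$$s^2\lesssim\kappa/m.\tag{7}$$

**Step 3: Proof of (a).** Let $Q_x'$ be independent copies of the $Q_x$, and put
$$\Xi=\frac1m\,\mathbb E\Big(\sum_{x\le m}(Q_x-Q_x')^2\Big)^{1/2}.$$
The sum $\sum_x(Q_x-Q_x')$ has one independent symmetric term for each ball $(x,j)$. This term equals $\pm t_j$ with probability at least $1/n$. Applying (F2) twice, then (F3) and (2), gives
$$\Xi\ge c\max_k\,t_k\min\Big\{\frac kn,\sqrt{\frac k{mn}}\Big\}\gtrsim\sqrt{\frac\kappa{\max\{m,n\}}}.$$
Together with (7), this yields
$$s/\sqrt n\lesssim\Xi/\sqrt{\min\{m,n\}}.\tag{8}$$

By (4), choose $r=\lceil m/200\rceil$ states $x_i$ with $mp_{x_i}\in[1/2,1]$, and $r$ states $x_i'$ with $mp_{x_i'}\in[3,4]$. We have $g_{x_i}(q)-g_{x_i'}(q)=q\log(p_{x_i'}/p_{x_i})$, and this logarithm exceeds 1. So for all $q,q'$,
$$|q-q'|\le|g_{x_i}(q)-g_{x_i}(q')|+|g_{x_i'}(q)-g_{x_i'}(q')|.$$
Substitute $r$ independent pairs of entries, take Euclidean norms, and then take expectations. The left side is at least $m\Xi/200$ by the triangle inequality. Hence one of the two blocks of states, call it $B$, satisfies
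$$\mathbb E\Big(\sum_{x\in B}\big(g_x(Q_x)-g_x(Q_x')\big)^2\Big)^{1/2}\ge m\Xi/400.$$
Since $p_x\ge1/(2m)$ on $B$, symmetrization and (F2) give $\mathbb E|\Lambda|\ge c\,\Xi$.

The hypothesis $t_1\le m/L^{12}$ gives $\delta\le2L^{-3}$ in (3). Also $R\le(Z-1)^2$, and symmetrization with (F2) gives $\mathbb E|Z-1|\le L^2\Xi$. Thus $\mathbb ER\le3\Xi/L$, and $\mathbb E|\xi|\ge c\,\Xi$ for large $n$. By (8), the claim applies and gives $G_\leftarrow\ge c\,\Xi$.

**Step 4: Proof of (b).** By Step 3, we may assume $\Xi\le\min\{1,t_1\}/m$. Set
$$\gamma=\frac1{L^3(1+t_1)},\qquad b=\frac{\gamma t_1}{20m}\approx\frac{\min\{1,t_1\}}m.$$
By (8), $b\ge Ls/\sqrt n$. If $\mathbb E|\xi|\ge b$, the claim concludes, so suppose that $\mathbb E|\xi|<b$.

By (4), choose a set $B$ of $\lceil\gamma m/100\rceil$ states with $mp_x\in[\gamma,2\gamma]$. Then $L^8\le|B|\le n/2$. Call it a *hit* when a ball $(x,1)$ with $x\in B$ falls in the column. Let $A^0$ be the column with all hits deleted. It is independent of the hits, and there is no hit with probability at least $1/2$. Hence $\mathbb E|\xi(A^0)|\le2b$, and $\xi(A^0)\ge-10b$ with probability at least $4/5$.

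Under (3), the coordinates in $B$ are at most $4/(Lm)$ along the segment from $A^0$ to $A$, and the total mass lies in $[1/2,2]$. On that segment, for $x\in B$,
$$\partial\xi/\partial A_x=\log(Z/A_x)-h\ge\log(L/8)\ge1.$$
Each hit therefore raises $\xi$ by at least $\gamma t_1/m=20b$. There is a hit with probability at least $|B|/(2n)$. Thus $\xi\ge10b>bZ$ with probability at least $L/n$, and the claim concludes.

**Step 5: Proof of (c).** We compare a column containing one large atom with a column in which that atom is split in two. Put $\tau=t_1/m>L^{-12}$ and $\gamma=L^{-15}$. By (7), $s^2\lesssim\tau$.

By (4), choose sets $B_1,B_2$ of $N=\lceil\gamma\min\{m,n\}/100\rceil$ states each, with $mp_x\in[i,i+\gamma]$ on $B_i$. Let $A'$ be the part of the column outside $B_1\cup B_2$.

Consider two events. In both, the balls $(x,j)$ with $x\in B_1\cup B_2$ and $j\ge2$ contribute at most $\gamma$ to $Z$. This has probability at least $1/2$ by Markov's inequality. In addition, among the balls $(x,1)$ with $x\in B_1\cup B_2$:

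- in $\mathcal E_1$, exactly one falls in the column, and it has $x\in B_2$;
- in $\mathcal E_2$, exactly two fall in the column, and both have $x\in B_1$.

These events are independent of $A'$, with $\mathbb P(\mathcal E_1)\ge cN/n$ and $\mathbb P(\mathcal E_2)\ge c(N/n)^2$. Let $d=\gamma(1+2\tau)\le3\tau/L^3$. Up to reordering and zero entries, the column is within $\ell_1$ distance $d$ of $(A',2\tau)$ on $\mathcal E_1$, and of $(A',\tau,\tau)$ on $\mathcal E_2$.

The function $\Phi$ increases in each coordinate. By the usual bound on the entropy of a mixture, adding mass $d'$ to reach total mass $Z$ raises it by at most $d'(1+\log(mZ/d'))$. Passing through the coordinatewise minimum, we see that the above perturbations change $\xi$ by $O(dL)=o(\tau)$. With $\xi_0=\xi(A',2\tau)$, we get
$$\xi=\xi_0+o(\tau)\ \text{ on }\mathcal E_1,\qquad\xi=\xi_0+2\tau\log2+o(\tau)\ \text{ on }\mathcal E_2.$$

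Suppose first that $\mathbb P(\xi_0\le-\tau/2)\ge1/2$. Then $\mathbb E|\xi|\ge b:=c\tau N/n$. Since $N\gtrsim n^{1/2+\varepsilon}$ and $\tau\gtrsim1$, we have $b\ge Ls/\sqrt n$.

Otherwise, $\xi_0>-\tau/2$ and $\|A'\|_1\le4$ hold together with probability at least $1/4$. So with probability at least $c(N/n)^2\ge L/n$, we have $\xi\ge0.8\tau$ and $Z\le4+3\tau$. This implies $\xi>bZ$ for $b:=\tau/(6+6\tau)\gtrsim1$. Again $b\ge Ls/\sqrt n$, because $\tau/n\le1/m$.

In both cases $b\gtrsim\min\{1,m/n\}$, and the claim concludes. $\square$

When $\theta$ is much larger than $n$, the sorted columns fluctuate more than their entropies do, and Lemma 1(b) gives a better bound.

**Proposition 5 (Lower bound for fine noise).** *Let the noise be flat, with $\theta\ge nL^C$ for a large enough $C$, and put $\sigma=\sqrt{n/\theta}$. Then w.h.p. $G_\leftarrow\gtrsim\min\{\sigma,\sqrt{\sigma/m}\}$.*

**Proof.** Here we do not condition on $p$. Let $N_y(u)=\#\{x:W_xQ_{xy}>u\}$. For $y\ne y'$, let $d_{yy'}=\int|N_y-N_{y'}|\,du$.

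We have $\mathbb E(Q_{xy}-Q_{xy'})^2=2\kappa\approx\sigma^2$. By (3), the bound $|Q_{xy}-1|\lesssim\sigma$ is overwhelming. Hence $\mathbb E|Q_{xy}-Q_{xy'}|\gtrsim\sigma$, and all entries lie in $[1/2,2]$ on an overwhelming event. The density of $W_x$ is bounded below on $(0,4]$. So each $u\in[1,2]$ lies between $W_xQ_{xy}$ and $W_xQ_{xy'}$ with probability $\gtrsim\sigma$.

The difference $N_y(u)-N_{y'}(u)$ is a sum of $m$ i.i.d. symmetric variables with values in $\{-1,0,1\}$. By (F2) and (F3),
$$\mathbb Ed_{yy'}\gtrsim\Delta:=\min\{m\sigma,\sqrt{m\sigma}\}.$$

Deleting row $x$ changes $d_{yy'}$ by at most $W_x|Q_{xy}-Q_{xy'}|$. The Efron–Stein inequality gives $\mathrm{Var}\,d_{yy'}\le4m\kappa\lesssim m\sigma^2$. The same variance bound holds for the average of $d_{yy'}$ over all pairs. Now
$$m\sigma^2/\Delta^2=\max\{1/m,\sigma\},$$
which is smaller than any given negative power of $L$ once $C$ is large. So this average is $\gtrsim\Delta$ w.h.p.

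Finally, under (3) we have $P(y)\ge1/(2n)$ and
$$\|P_{X|Y=y}^\downarrow-P_{X|Y=y'}^\downarrow\|_1\ge d_{yy'}/S-2\delta.$$
Here $\delta\lesssim\sigma/\sqrt m$, which is negligible against $\Delta/m$ by the same comparison. Lemma 1(b) gives $G_\leftarrow\gtrsim\Delta/m$. $\square$

## D Comparing the Gaps: Proofs of the Theorems

**Proof of Theorem 1.** (a) By (2), the hypothesis implies
$$\omega:=\frac mn\min\{1,1/\kappa\}\le L^{-C}.$$
By (5), $G_\to\lesssim n^{-1/2}$. If $t_1>m/L^{12}$, Proposition 4(c) gives $G_\leftarrow\gtrsim n^{-1/2+\varepsilon}$, and the rule is right. Assume from now on that $t_1\le m/L^{12}$.

If $m\ge n$, then $\kappa>1$, and Proposition 4(a) gives $G_\to/G_\leftarrow\lesssim\sqrt{m/(n\kappa)}=\sqrt\omega$. This is less than one when $C$ is large.

If $m<n$, the same proposition gives $G_\to/G_\leftarrow\lesssim\kappa^{-1/2}$. For a second bound, apply Proposition 1 with $k=\lceil\sqrt{n/m}\,\rceil$. By (2),
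$$G_\to\lesssim\sqrt{\frac mn}\cdot\frac{\min\{1,t_1\}}m+\max_{j>k}\frac{t_j\sqrt j}n.$$
For $j>k$ we have
$$\min\Big\{\frac jn,\sqrt{\frac j{mn}}\Big\}\ge\Big(\frac nm\Big)^{1/4}\frac{\sqrt j}n.$$
Parts (a) and (b) of Proposition 4 therefore give $G_\to/G_\leftarrow\lesssim(m/n)^{1/4}$. Since $\omega\le L^{-C}$, either $\kappa\ge L^{C/2}$ or $m/n\le L^{-C/2}$. The logarithmic factors in the two bounds do not depend on $C$, so the ratio is less than one for large $C$.

(b) W.h.p., $p_\infty\le n^{-3}L^{2-C}$. Proposition 2(b) gives $G_\to\gtrsim1/n$. Since $\kappa,t_1\le n$, Proposition 3 gives $G_\leftarrow\lesssim\sqrt{np_\infty}\le L^{1-C/2}/n$. For large $C$, the rule is wrong. $\square$

**Proof of Theorem 3.** Flatness gives $\kappa\approx t_1\approx n/\theta$, and w.h.p. $p_\infty\approx1/m$. The estimate of $G_\to$ follows from (5) and Proposition 2(a), whose hypothesis holds because $m\theta^2\ge nL^C$.

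The upper bound on $G_\leftarrow$ follows from Proposition 3. Use its first bound when $\theta\le nm^2$, and its second bound otherwise.

For the lower bound, note that $t_1\le L^2n/\theta\le m/L^{12}$ when $C\ge14$. Proposition 4(a) with $k=\lfloor\theta/2\rfloor+1$ gives $G_\leftarrow\gtrsim\sqrt{n/(m\theta)}$. This is the claimed order whenever $\theta$ is at most $n$ times a fixed power of $L$. Proposition 5 covers all larger $\theta$. $\square$

**Proof of Theorem 2.** Suppose first that $m\le m^\star/L^C$. If the hypothesis on $m\theta$ in Theorem 3 fails, then Theorem 1(a) applies, since $H(E)\le\log\theta$. Otherwise, the table in Theorem 3 gives
$$G_\leftarrow/G_\to\approx\begin{cases}\sqrt{m^\star/m}&\text{if }\theta\le nm^2,\\ \sqrt n&\text{if }\theta>nm^2.\end{cases}$$
This exceeds one when $C$ is large.

Now let $p$ be any law with $p_\infty\le1/(m^\star L^C)$, and put $F=\min\{\theta/n,n^{-1/2},\theta^{-1/2}\}$. Since $m^\star\ge n$, Proposition 2(a) gives $G_\to\gtrsim F$. In each of the three ranges of $\theta$, direct substitution gives $\kappa+\sqrt\kappa\approx m^\star F^2$ and $1+t_1\lesssim m^\star F$. Proposition 3 therefore yields
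$$G_\leftarrow\lesssim F\sqrt{p_\infty m^\star}\le FL^{-C/2}.$$
For large $C$, the rule is wrong. The random cause satisfies $p_\infty\le L^2/m$ w.h.p., so it is covered after increasing $C$. $\square$

**The greedy implementation.** Replacing an optimal refinement by the output of Algorithm 1 can only increase a gap, so all the lower bounds remain valid. Proposition 3 applies Lemma 1(c) directly to the conditional laws, so it also holds for Algorithm 1. Together these facts preserve every statement that the rule is wrong.

Proposition 1 with $k=0$ holds for Algorithm 1 for the same reason. For flat noise with $\theta\ge\sqrt n$ we have $t_1\lesssim\sqrt n$, so this case already gives $G_\to\lesssim\min\{n^{-1/2},\theta^{-1/2}\}$. Moreover $m\theta\ge n^{1+\varepsilon}$. The proofs of Theorems 2 and 3 then apply without change.
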